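# Maximum Likelihood in the Latent Space Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Latent Space Model (LSM), nodes $i$ and $j$ are joined with probability $\exp(-\|x_i-x_j\|^2)$. If the latent dimension is left free, maximum likelihood is a convex program with as many parameters as observations. We determine when this unpenalized estimator overfits. Its worst-case squared Hellinger risk over all configurations of $n$ points in $\mathbb R^d$ is $n^{1+o(1)}$ if and only if $d=o(\log n)$. It also yields the exact minimax rate in every fixed dimension, under Kullback–Leibler loss, and in unrestricted dimension, under Hellinger loss. In contrast, unless NP = RP, no polynomial-time algorithm that fits planar data with planar vectors can guarantee error $n^{2-\epsilon}$.

## 1 Introduction

Latent space models explain a network by placing its nodes in an unobserved Euclidean space, where nearby nodes are likely to be connected [Hoff et al., 2002]. Communities then appear as clusters of latent vectors [Handcock et al., 2007]. The likelihood is not concave in these vectors, so the models are usually fitted by sampling or local search.

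Ke and Honorio [2019] asked whether inference in such a model can be efficient despite the latent variables. For two spherical Gaussian clusters and the link $\exp(-\|x_i-x_j\|^2)$, they gave conditions under which the semidefinite program of the stochastic block model recovers the labels. That program does not fit the latent geometry, and they left other covariances and other metrics open. Behind these problems lies a more basic one: can the LSM itself be fitted, efficiently and optimally, with no assumption on the latent vectors?

Existing guarantees restrict the configuration. The trace-penalized likelihood of Ma et al. [2020], which builds on Davenport et al. [2014], has bounds that deteriorate exponentially in the squared latent radius. Recent likelihood theory also works with bounded parameter sets [Tian et al., 2026, Chen et al., 2026]. Spencer and Shalizi [2023] allow a growing window, but their estimator solves a nonconvex problem and their bounds grow with the window. Huang et al. [2026] estimate distances for samples from a manifold. In a fixed dimension, however, the LSM is sparse only if its diameter is large, and clusters make its density very uneven.

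In this paper we maximize the likelihood over configurations of *all* dimensions. This is a convex program with no tuning parameter. With losses summed over pairs of nodes, we prove the following.

1. **A dimension threshold.** The worst-case squared Hellinger risk over configurations in $\mathbb R^d$ is $n^{1+o(1)}$ if and only if $d=o(\log n)$ (Corollary 2). The configurations on which the estimator overfits come from codes that beat the Gilbert–Varshamov bound.
2. **Fixed dimension.** After adding $1/n$ to the fitted probabilities, the generalized Kullback–Leibler risk is $O(n\log n)$ for every configuration. This is the minimax rate (Theorems 1 and 4).
3. **Unrestricted dimension.** At average degree $\Delta\ge\log^2n$, the squared Hellinger risk is $O(n\sqrt\Delta\log(en/\Delta))$. This is again the minimax rate (Theorems 1 and 3).
4. **Extra dimensions are needed.** It is NP-hard to fit planar data with planar vectors to error $n^{2-\epsilon}$, although error $n^2$ is trivial (Theorem 2).

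That a semidefinite constraint can replace a penalty is known in trace regression [Slawski et al., 2015]. Zhang et al. [2016] estimate Euclidean distance matrices with a trace penalty under noise of constant variance. The difficulty in the LSM is that the information carried by a pair of nodes depends on their unknown distance, and most pairs may carry almost none.

Section 2 defines the model and the estimator. Sections 3 and 4 give statistical and computational lower bounds. Section 5 proves the upper bounds, and Section 6 proves that the estimator overfits in logarithmic dimension. Section 7 lists open questions.

## 2 Preliminaries

Throughout, $n\ge3$, and $C,c>0$ are absolute constants that may change between lines. Scalar functions act on matrices entrywise. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. A *correlation matrix* is a positive semidefinite matrix with unit diagonal.

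**Definition 1** (Latent Space Model). Let $\mathcal D_{n,d}$ be the set of matrices $D_{ij}=\|x_i-x_j\|^2$ with $x_1,\dots,x_n\in\mathbb R^d$, and let $\mathcal D_n=\bigcup_d\mathcal D_{n,d}$. Given $D\in\mathcal D_n$, put $P=e^{-D}$. We observe an adjacency matrix $A$ whose entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent.

Our upper bounds hold for every configuration, so they also hold for latent vectors drawn from any distribution. We write $\Delta(D)=n^{-1}\sum_{i,j}P_{ij}$, which is one plus the expected average degree, and $\|M\|_P^2=\sum_{i,j}P_{ij}M_{ij}^2$.

Let $h^2(p,p')=(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2$. Our losses are

$$H^2(P,Q)=\sum_{i<j}h^2(P_{ij},Q_{ij}),\qquad \mathrm{KL}(P,Q)=\sum_{i<j}\Big(P_{ij}\log\frac{P_{ij}}{Q_{ij}}-P_{ij}+Q_{ij}\Big).$$

The second is the generalized, or Poisson, Kullback–Leibler divergence.

By Schoenberg [1938], a symmetric matrix $Z$ with zero diagonal lies in $\mathcal D_n$ if and only if $u^\top Zu\le0$ for all $u\perp\mathbf 1$. In that case $e^{-Z/t}$ is a correlation matrix for every $t>0$. Hence the following program is convex:

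$$\max_{Z\in\mathcal D_n}\ \ell(Z),\qquad \ell(Z)=\sum_{i<j}\big(-A_{ij}Z_{ij}+(1-A_{ij})\log(1-e^{-Z_{ij}})\big).\tag{1}$$

The supremum need not be attained. A *maximum likelihood estimator* (MLE) is any $\hat D\in\mathcal D_n$ with $\ell(\hat D)\ge\sup\ell-1$, and we put $\hat P=e^{-\hat D}$. All our results hold for every such choice.

**Lemma 1.** *An MLE can be computed in time polynomial in $n$.*

*Proof.* For $Z\in\mathcal D_n$, the matrix with zero diagonal and off-diagonal entries $Z'_{ij}=n^5(1-e^{-Z_{ij}/n^5})+n^{-3}$ lies in $\mathcal D_n$. It satisfies $\min(Z_{ij},n)\le Z'_{ij}\le Z_{ij}+n^{-3}$, so $\ell(Z')\ge\ell(Z)-1/2$. We may therefore restrict the off-diagonal entries to $[n^{-3},n^5+1]$. The resulting convex body contains a ball of inverse polynomial radius around the matrix with unit off-diagonal entries, and $\ell$ has a polynomial Lipschitz constant on it. The ellipsoid method applies [Grötschel et al., 1988]. ∎

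We compare a candidate $Z$ with $D$ through the matrices

$$M^t=t\,(e^{-D/t}-e^{-Z/t}),\qquad\text{which satisfy}\quad |M^t_{ij}|\le\min(t,|Z_{ij}-D_{ij}|).$$

We use two standard facts. Entrywise multiplication by a correlation matrix does not increase the nuclear norm. For $G\succeq0$,

$$\|UGV^\top\|_*^2\le\operatorname{tr}(UGU^\top)\operatorname{tr}(VGV^\top).\tag{2}$$

The next lemma explains why no penalty is needed. On a set of bounded diameter, every error matrix behaves as if it had rank $O(d)$, whatever the dimension of the candidate.

**Lemma 2.** *Let $D\in\mathcal D_{n,d}$, and suppose that $D_{ij}\le16t$ for all $i,j\in S$. For every $Z\in\mathcal D_n$ and every nonnegative diagonal matrix $W$ supported on $S$,*

$$\|WM^tW\|_*\le C\sqrt d\,\|WM^tW\|_F.$$

*Proof.* Restrict all matrices to $S$. By scaling, assume that $t=1$ and that $W=\operatorname{diag}(w)$ with $\sum w_i^2=1$. Write $M=M^1$ and $\phi=\|WMW\|_F$.

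Some row $k$ satisfies $\sum_jw_j^2M_{kj}^2\le\phi^2$. Let $G=\{j:Z_{kj}\le17\}$. Outside $G$ we have $M_{kj}\ge e^{-16}-e^{-17}$, so $\sum_{j\notin G}w_j^2\le C\phi^2$. By (2), the part of $WMW$ outside $G\times G$ has nuclear norm at most $C\phi$.

Now restrict to $G$, where $Z_{ij}\le68$, and put $E=Z-D$. Then

$$M=E\circ\int_0^1e^{-(1-s)D-sZ}\,ds,$$

where $\circ$ is the entrywise product. The integral is a correlation matrix with entries at least $e^{-68}$. Thus, on $G$, we have $\|WMW\|_*\le\|WEW\|_*$ and $\|WEW\|_F\le C\phi$.

If $\sum u_i=0$ and $\sum u_ix_i=0$, then $u^\top Du=0$ and $u^\top Zu\le0$. So $WEW$ has at most $d+1$ positive eigenvalues. Its trace is zero, so its nuclear norm is twice their sum. This is at most $2\sqrt{d+1}\,\|WEW\|_F$. ∎

## 3 Impossible Regime

We begin with lower bounds that hold regardless of running time.

**Theorem 1.** *For all large $n$, every estimator $Q=Q(A)$ satisfies the following.*

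*(a) $\sup_{D\in\mathcal D_{n,1}}\mathbb E\,\mathrm{KL}(P,Q)\ge cn\log n$ and $\sup_{D\in\mathcal D_{n,1}}\mathbb EH^2(P,Q)\ge cn$.*

*(b) If $\log^2n\le\Delta\le n$, then*

$$\sup_{D\in\mathcal D_n:\ \Delta(D)\le\Delta}\mathbb EH^2(P,Q)\ge cn\sqrt\Delta\log(en/\Delta).$$

*Proof.* (a) Take a uniformly random perfect matching, setting one node aside if $n$ is odd. Place matched nodes at distance $\sqrt{\log2}$ on a line, and let all other distances tend to infinity. By Fatou's lemma it suffices to treat the limit, in which $P_{ij}=1/2$ for matched pairs and $P_{ij}=0$ otherwise.

With probability at least $1/2$, there are $k\ge n/4$ isolated nodes in the matching. Given $A$, they are matched uniformly among themselves, so two of them are matched with probability $\pi=1/(k-1)$. For such a pair, an estimate $y$ has posterior expected KL loss

$$\frac\pi2\Big(\log\frac1{2y}-1\Big)+y\ \ge\ \frac\pi2\log\frac1\pi.$$

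Its posterior expected Hellinger loss is at least $\operatorname{Var}(\sqrt{P_{ij}}\mid A)=\pi(1-\pi)/2$. Summing over the $\binom k2$ pairs proves both bounds.

(b) Put $p=\Delta/(200n)$, $L=\log(1/p)$ and $k=\lceil K\sqrt\Delta L\rceil$, where $K$ is a large absolute constant. Let $x_i=\sqrt{L/(2k)}\,\omega_i$, with $\omega_i$ independent and uniform in $\{\pm1\}^k$. For $i\ne j$ we have $P_{ij}=pe^{Y_{ij}}$, where $Y_{ij}=(L/k)\langle\omega_i,\omega_j\rangle$ is a Rademacher sum of variance $v=L^2/k\le1$. Since $\mathbb EP_{ij}\le2p$, Markov's inequality gives $\Delta(D)\le\Delta$ with probability at least $0.98$.

Fix $i$ and condition on the other latent vectors. The mutual information between $\omega_i$ and $A$ is at most

$$\sum_{j\ne i}\frac{\mathbb E(P_{ij}-p)^2}{p(1-p)}\le C\Delta v\le\frac{Ck}{K^2}.$$

A Hamming ball of radius $k/4$ has measure at most $e^{-k/8}$. By Lemma 10, any estimate of $\omega_i$ is therefore at distance more than $k/4$ from it with probability at least $3/4$.

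Consider two values of $\omega_i$ at distance more than $k/4$. For random $\omega_j$, the corresponding values of $Y_{ij}$ are $Y_0\pm Y_1$, where $Y_0,Y_1$ are independent Rademacher sums and $\mathbb EY_1^2\ge v/4$. By the Paley–Zygmund inequality, the event $\{Y_0\ge0,\ Y_1^2\ge v/8\}$ has probability at least $1/24$. On this event, the two values of $\sqrt{P_{ij}}$ differ by at least $\sqrt{pv/8}$.

Since $k=O(\sqrt n)$, we can apply a Chernoff bound and a union bound over $4^k$ pairs of values. With probability $1-o(1)$, all such pairs give rows at squared Hellinger distance at least $c\Delta v$.

Now estimate $\omega_i$ by the value whose row is closest to row $i$ of $Q$. It follows that, with probability at least $1/2$, we have $\Delta(D)\le\Delta$ and row $i$ of $Q$ has squared error at least $c\Delta v/4$. Summing over $i$ and using $\Delta v\ge c\sqrt\Delta L$ completes the proof. ∎

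## 4 Hard Regime

Program (1) may return a configuration of high dimension even when the truth is planar. We show that an efficient and accurate algorithm must sometimes leave the plane. Exact realization of distances is known to be hard [Aspnes et al., 2004]. We use the *logic engine* of Bhatt and Cosmadakis [1987] and Eades and Whitesides [1996], arranged so that the graph can be sampled without knowing the configuration.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Suppose that a randomized polynomial-time algorithm maps $A$ to points $z_1,\dots,z_n\in\mathbb R^2$, and put $Q_{ij}=e^{-\|z_i-z_j\|^2}$. If*

$$\mathbb P\{H^2(P,Q)\le n^{2-\epsilon}\}\ge1/2$$

*for all large $n$ and all $D\in\mathcal D_{n,2}$, then NP = RP.*

*Proof.* We reduce from not-all-equal 3SAT [Schaefer, 1978], with variables $1,\dots,k$ and clauses $1,\dots,m$. Fix an integer $s\ge\sqrt{24/\epsilon}$. The *sites* are the integer points of the following segments.

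- A horizontal shaft runs from $(0,0)$ to $(3s(k+1),0)$.
- For $0\le v\le k+1$, a vertical rod runs from $(3sv,-sm)$ to $(3sv,sm)$. It is attached to the shaft.
- For $1\le v\le k$, the two halves of rod $v$ represent the two literals of variable $v$. A half carries a flag at distance $sj$ from the shaft exactly when its literal is absent from clause $j$. A flag is a horizontal segment of length $2s$ attached to the rod at one end.
- Rods $0$ and $k+1$ carry centered horizontal segments of length $4s$ at all heights $\pm sj$, $1\le j\le m$.

A *layout* is obtained by reflecting rods, with their attachments, in the shaft, and reflecting attachments in their rods. It is *valid* if distinct sites occupy distinct points. At each height, $k-1$ gaps between rods are available, and each can hold one flag. The flags at that height can therefore be placed exactly when one of the rods $1,\dots,k$ has no flag there. Declaring the upper literals true, we see that a valid layout exists exactly when the instance is satisfiable.

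Call two sites *linked* if they lie on one segment or on two segments attached to each other. Linked sites have the same distance in every layout. In a valid layout, unlinked sites are at distance at least $s$.

Let $\nu$ be the number of sites, which we may assume is large. Put $K=\lceil\nu^{100/\epsilon}\rceil$ nodes at each site, so that $n=K\nu$, and multiply squared distances by $\lambda=3s^{-2}\log n$. Sample edges within sites and between linked sites with their known probabilities, and put no other edges. If a valid layout exists, its unlinked pairs have $P_{ij}\le n^{-3}$. Our graph is then within $O(1/n)$ in total variation of its LSM. Polynomially many bits of precision suffice here and below.

Run the algorithm, choose a random node at each site, and divide its output position by $\sqrt\lambda$. Accept if both of the following hold:

1. Linked sites at distance at most $2$ have the correct squared distance up to $\nu^{-10}$.
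2. Unlinked sites are at distance at least $1$.

Suppose that the instance is satisfiable. By Markov's inequality, with probability at least $1/4-o(1)$ the sum of $h^2$ over the chosen pairs is at most $2\nu^2n^{-\epsilon}$. The pairs in the first test have $\sqrt{P_{ij}}\ge e^{-2\lambda}\ge n^{-\epsilon/4}$, so $|\sqrt{Q_{ij}/P_{ij}}-1|\le2\nu n^{-\epsilon/4}\le2\nu^{-24}$. The pairs in the second have $\sqrt{Q_{ij}}\le n^{-3/2}+2\nu n^{-\epsilon/2}\le e^{-2\lambda}$. Both tests pass.

Conversely, suppose that both tests pass. By the parallelogram law, consecutive unit steps on a segment differ by $O(\nu^{-5})$. At each attachment, the two steps have inner product $O(\nu^{-10})$. In the plane, this determines the direction of the attached segment up to sign and a negligible error. After a rigid motion, the points are therefore within $O(\nu^{-3})$ of a layout. The second test makes that layout valid. Thus not-all-equal 3SAT is in RP. ∎

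## 5 Polynomial-Time Regime with Convex Programming

We first reduce the risk of (1) to suprema of linear processes. Let $A'$ be an independent copy of $A$. For $R\ge2$ and $t\in\mathcal T=\{1,\frac14,\frac1{16},\dots\}$, put

$$\xi=A-A',\qquad\zeta_{ij}=P_{ij}^{-1/R}\xi_{ij},\qquad\xi^t_{ij}=\xi_{ij}\mathbf 1\{D_{ij}\le t\}.$$

For a small absolute constant $c_0>0$, define

$$U_R=\mathbb E\sup_{Z\in\mathcal D_n}\Big[\langle\zeta,M^R\rangle-\frac{c_0}R\|M^R\|_P^2\Big],$$

$$V_t=\frac1t\,\mathbb E\sup_{Z\in\mathcal D_n}\Big[\langle\xi^t,M^t\rangle-c_0\sum_{i,j:\,D_{ij}\le16t}(M^t_{ij})^2\Big].$$

The terms $V_t$ account for the singularity of the likelihood at distance zero.

**Lemma 3.** *Let $\mathcal E_R=1+U_R+\sum_{t\in\mathcal T}V_t$. Then*

$$\mathbb EH^2(P,\hat P)\le C\mathcal E_R,\qquad\mathbb E[\ell(\hat D)-\ell(D)]\le C\mathcal E_R.$$

*If also $R\ge\log n$, then $\mathbb E\,\mathrm{KL}(P,\hat P+1/n)\le C\mathcal E_R+n$.*

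*Proof.* Fix a pair of nodes, omit its indices, and put $Q=e^{-Z}$. Define

$$u=R\big(1-(Q/P)^{1/R}\big)=P^{-1/R}M^R,\qquad g(Z)=\max\Big(\log\frac{1-Q}{1-P},\,-2\Big),$$

with $g=0$ if $D=0$. We have $\log(Q/P)\le-u$ and $(1-P)g\le2\sqrt{(1-P)(1-Q)}-2(1-P)$. So the contribution of the pair to $\ell(Z)-\ell(D)$ is almost surely at most

$$(P-A)(u+g)-\psi,\tag{3}$$

where $\psi=\kappa+(\sqrt{1-P}-\sqrt{1-Q})^2$ and $\kappa=Pu+Q-P$.

*Lower bounds on $\psi$.* The quantity $u$ is nondecreasing in $R$, and $\kappa=(\sqrt P-\sqrt Q)^2$ when $R=2$. Hence $\psi\ge h^2(P,Q)$. Bernoulli's inequality gives

$$\kappa=P\Big[\big((1-u/R)^2\big)^{R/2}-1+u\Big]\ge\frac{Pu^2}{2R}\ge\frac{P(M^R)^2}{2R}.\tag{4}$$

Put $x=Z-D$. If $D\le16$, then

$$\sum_{t\in\mathcal T,\ t\ge D/16}\frac{(M^t)^2}t\le C\min\Big(1,|x|,\frac{x^2}D\Big)\le C\frac{(P-Q)^2}{2-P-Q}\le Ch^2(P,Q).\tag{5}$$

The first step sums $\min(t,x^2/t)$ geometrically. The second uses $|P-Q|\ge c\min(1,|x|)$ and $2-P-Q\le\min(2,2D+|x|)$.

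As functions of $x$, both $\kappa$ and the KL loss of the pair vanish at $0$. Their derivatives are $P(e^{-x/R}-e^{-x})$ and $P(1-e^{-x})$, whose ratio is at least $1/(2e)$ for $x\le R$. So the KL loss is at most $2e\kappa$ in that range. For $x>R\ge\log n$, we have $\kappa\ge P(R-1)/(2e)$, while the KL loss at $Q+1/n$ is at most $PR+1/n$. In both cases, the KL loss at $Q+1/n$ is at most $4e\psi+1/n$.

*The random term.* The function $g$ is constant on $[0,c\min(D,1)]$, and $0\le g'(Z)\le1/(e^Z-1)$. Also $dM^t/dZ=e^{-Z/t}$. If $D>1$, then $g$ is therefore a $C$-Lipschitz function of $M^R$. If $0<D\le1$, let $t_0$ be the smallest scale with $t_0\ge D$, and write

$$g(Z)=g(Z\wedge t_0)+\sum_{t\in\mathcal T,\ t>t_0}\big[g(Z\wedge t)-g(Z\wedge\tfrac t4)\big]+\big[g(Z)-g(Z\wedge1)\big].$$

The piece at scale $t\ge t_0$ varies only on $[ct,t]$, so it is a $(C/t)$-Lipschitz function of $M^t$. The last piece is a $C$-Lipschitz function of $M^R$.

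Let $\Psi=\sum_{i<j}\psi_{ij}$. Sum (3) over pairs, and use (4) and (5) to share $\Psi/2$ among the scales. At each scale, replace $P-A$ by $A'-A$ using Jensen's inequality, and then apply Lemma 7. For $c_0$ small enough,

$$\mathbb E\sup_Z\big[\ell(Z)-\ell(D)+\Psi(Z)/2\big]\le C\Big(U_R+\sum_tV_t\Big).$$

Since $\ell(\hat D)-\ell(D)\ge-1$, the three claims follow. ∎

This already settles unrestricted dimension. The use of Grothendieck's inequality below follows max-norm matrix completion [Cai and Zhou, 2013].

**Theorem 3.** *If $D\in\mathcal D_n$ and $\Delta(D)\le\Delta\le n$, then*

$$\mathbb EH^2(P,\hat P)\le Cn\sqrt\Delta\log(en/\Delta).$$

*Proof.* Take $R=2\log(en/\Delta)$. By concavity,

$$\sum_{i,j}\mathbb E\zeta_{ij}^2\le2\sum_{i,j}P_{ij}^{1-2/R}\le2n^2(\Delta/n)^{1-2/R}\le2en\Delta.$$

At most $en\Delta$ entries satisfy $D_{ij}\le1$, so $\sum_{i,j}\mathbb E(\xi^t_{ij})^2\le2etn\Delta$. Each matrix $M^t/t$ is a difference of two correlation matrices. Lemma 9 gives $U_R\le CRn\sqrt\Delta$ and $V_t\le Cn\sqrt{t\Delta}$. Now apply Lemma 3. ∎

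Theorem 3 covers every link $\rho\exp(-\delta(x_i,x_j))$ with $0<\rho\le1$ and $\delta$ of negative type. This includes Euclidean, $\ell_1$, spherical and tree metrics. The estimator needs to know neither $\rho$ nor the metric.

For the next three lemmas, let $D\in\mathcal D_{n,d}$ and $R=100\log n$.

**Lemma 4.** *We have $\sum_tV_t\le C^dn\log n$.*

*Proof.* Fix $t$ and take a maximal $\sqrt t$-separated subset of the latent vectors. Around each of its points, take the set $S$ of nodes within distance $2\sqrt t$. Each set has squared diameter at most $16t$, and each node lies in at most $5^d$ sets.

Assign each pair $i<j$ with $D_{ij}\le t$ to the set whose center is nearest to $x_i$. That set contains all $b_i(t)=|\{j:D_{ij}\le t\}|$ nodes near $i$. This splits $\xi^t$ as $\sum_S\xi^S$.

Suppose that $t|S|\ge\log n$. Then Lemma 8 gives $\mathbb E\|\xi^S\|^2\le Ct|S|$, and Lemma 2 gives

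$$\frac1t\,\mathbb E\sup_Z\big[\langle\xi^S,M^t\rangle-c_05^{-d}\|M^t_{SS}\|_F^2\big]\le Cd\,5^d|S|.$$

Such sets occur only at the $O(\log n)$ scales $t\ge1/n$. They contribute at most $C^dn\log n$ in total.

For the remaining sets, use $|M^t_{ij}|\le t$ and $\mathbb E|\xi^t_{ij}|\le2t$. Their total contribution is at most

$$4\sum_i\sum_t t\,b_i(t)\,\mathbf 1\{t\,b_i(t)<\log n\}.$$

Since $b_i$ is nondecreasing, each inner sum is dominated by a geometric series with sum $\frac43\log n$. ∎

**Lemma 5.** *For every $\epsilon\in(0,1)$, we have $U_R\le(C/\epsilon)^{4d}n^{1+\epsilon}$.*

*Proof.* Partition the nodes into the Voronoi cells of a maximal $\epsilon\sqrt{\log n}$-separated subset of the latent vectors. Call a pair of cells $(a,b)$ *active* if $D_{ij}\le2\log n$ for some $i\in a$ and $j\in b$. Inactive pairs contribute at most $R\sum\mathbb E|\zeta_{ij}|\le CR$.

Each cell has at most $(9/\epsilon)^d$ active partners. For an active pair, put $N=|a|+|b|$ and $p=\max_{a\times b}P_{ij}$. The set $a\cup b$ has squared diameter at most $30\log n$, and $P_{ij}\ge n^{-44\epsilon}p$ throughout it.

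If $Np<1$, the pair contributes at most $CRN^2p\le CRN$. Otherwise, Lemma 8 gives $\mathbb E\|\zeta_{ab}\|^2\le CNp\log n$. Allot to the pair a fraction $\frac12(\epsilon/9)^d$ of the quadratic term on $a\cup b$. By Lemma 2, it then contributes at most $Cd\,(9/\epsilon)^dn^{44\epsilon}RN\log n$.

Summing gives $U_R\le Cd\,(9/\epsilon)^{2d}n^{1+44\epsilon}\log^2n$. Replace $\epsilon$ by $\epsilon/50$ and absorb the logarithms. ∎

Lemma 5 charges a node once for every cell with which it interacts. For the exact rate, we must charge it only a bounded number of times. We do this by treating all distant nodes that lie in roughly the same direction as one weighted set in Lemma 2.

**Lemma 6.** *We have $U_R\le C_d\,n\log n$, where $C_d$ depends only on $d$.*

*Proof.* Here $\lesssim$ hides constants that depend only on $d$. Write $M=M^R$ and $\Theta=\|M\|_P+R\sqrt n$. We construct a random variable $Y\ge0$, not depending on $Z$, such that

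$$\langle\zeta,M\rangle\le Y\Theta\ \text{ for all }Z,\qquad\mathbb EY^2\lesssim n.\tag{6}$$

Maximizing over the value of $\|M\|_P$ then gives $U_R\lesssim R\,\mathbb EY^2+R\sqrt n\,\mathbb EY\lesssim Rn$.

*Step 1: cells.* Partition $\mathbb R^d$ into grid cubes of diameter $1$. A *cell* is a nonempty cube, identified with its set of nodes. Let $\rho=\rho_{ab}$ be the distance between the centers of cells $a$ and $b$. Distances between their nodes differ from $\rho$ by at most $1$. Put

$$N_a=\sum_b|b|e^{-\rho_{ab}},\qquad\theta_a=\|M_{aa}\|_F+R\sqrt{N_a}.$$

Then

$$|a|\le N_a\le n,\qquad N_b\le e^\rho N_a,\qquad\sum_aN_a\lesssim n,\qquad\sum_a\theta_a^2\lesssim\Theta^2.$$

Call a family of terms $T_{ab}$ *controlled* if there are random variables $Y_{ab}$, not depending on $Z$, such that

$$|T_{ab}|\le Y_{ab}(\theta_a+\theta_b+\|M_{ab}\|_P),\qquad\mathbb EY_{ab}^2\lesssim N_ae^{-c\rho^2}.$$

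By Cauchy–Schwarz, the sum of a controlled family obeys the bound in (6), with $Y^2$ a constant multiple of $\sum_{a,b}e^\rho Y_{ab}^2$.

On $a\times b$ we have $\mathbb E\zeta_{ij}^2\lesssim e^{-0.9\rho^2}$ and $\zeta_{ij}^2\lesssim e^{0.03\rho^2}$. With $N=|a|+|b|$, Lemma 8 and the Frobenius bound give

$$\mathbb E\|\zeta_{ab}\|^2\lesssim\min\big(Ne^{-0.9\rho^2}+e^{0.03\rho^2}\log N,\ N^2e^{-0.9\rho^2}\big)\lesssim N_ae^{-0.1\rho^2}.\tag{7}$$

The last step uses $\min(x,y)\le x^{3/4}y^{1/4}$ on the logarithmic term. By (7) and Lemma 2, the terms $\langle\zeta_{ab},M_{ab}\rangle$ with $\rho\le10$ are controlled. From now on, $\rho>10$.

*Step 2: projections.* Let $s_a=\lceil\log(eN_a)\rceil$, and split cell $a$ into $s_a^d$ *subcells* of diameter $1/s_a$. Consider the vectors in $\mathbb R^a$ that, on each subcell with center $z$, equal $e^{-\|x_i-z\|^2/R}$ times a polynomial in $x_i$ of degree at most $s_a$. Let $\Pi_a$ be the orthogonal projection onto this space, and let $\Pi_a^\perp$ be the complementary projection. The rank of $\Pi_a$ is $k_a\lesssim s_a^{2d}$.

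Put $F=e^{-D/R}$ and $F'=e^{-Z/R}$. Within a subcell,

$$F_{ij}=e^{-\|x_i-z\|^2/R}\,e^{-\|x_j-z\|^2/R}\sum_{l\ge0}\frac{(2/R)^l\langle x_i-z,x_j-z\rangle^l}{l!}.$$

Every term is positive semidefinite. The terms with $l\le s_a$ are annihilated by $\Pi_a^\perp$, and the remainder has diagonal entries at most $e^{-s_a}\le1/N_a$. Hence $\operatorname{tr}(\Pi_a^\perp F_{aa})\le1$. By Lemma 2,

$$R\operatorname{tr}\big(\Pi_a^\perp(F+F')_{aa}\big)\le2R+\|M_{aa}\|_*\lesssim\theta_a.$$

Applying (2) to $F$ and $F'$, and using $R|b|\le\sqrt{N_b}\,\theta_b$, we get

$$\|\Pi_a^\perp M_{ab}\Pi_b^\perp\|_*\lesssim\sqrt{\theta_a\theta_b},\qquad\|\Pi_a^\perp M_{ab}\|_*\lesssim N_b^{1/4}\sqrt{\theta_a\theta_b}.\tag{8}$$

*Step 3: controlled terms.* Split $M_{ab}$ into four parts using the projections on both sides. By (7) and (8), the terms $\langle\zeta_{ab},\Pi_a^\perp M_{ab}\Pi_b^\perp\rangle$ are controlled. So are the terms $\langle\zeta_{ab},\Pi_aM_{ab}\Pi_b\rangle$, because $\mathbb E\|\Pi_a\zeta_{ab}\Pi_b\|_F^2\lesssim k_ak_be^{-0.9\rho^2}$ and

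$$\|M_{ab}\|_F^2\le R\sqrt{|a||b|}\;e^{(\rho+1)^2/2}\|M_{ab}\|_P\le\sqrt{N_a}\,e^{(\rho+1)^2/2}\,\theta_b\|M_{ab}\|_P.$$

By symmetry, only the terms $\langle\zeta_{ab},\Pi_a^\perp M_{ab}\Pi_b\rangle$ remain. Suppose first that $\rho^2>\frac34\log\min(N_a,N_b)$. Then $N_b\le e^{\rho+4\rho^2/3}$, and so

$$\sqrt{N_b}\;\mathbb E\|\zeta_{ab}\Pi_b\|_F^2\lesssim N_ak_b\sqrt{N_b}\,e^{-0.9\rho^2}\lesssim N_ae^{-0.2\rho^2}.$$

By (8), these terms are controlled. Up to terms already controlled, we are left with the sum of $\langle\zeta_{ab},M_{ab}\Pi_b\rangle$ over the pairs satisfying

$$100<\rho^2\le\tfrac34\log\min(N_a,N_b).\tag{9}$$

*Step 4: grouping by direction.* Fix $a$. Divide the cells $b$ satisfying (9) into $O_d(1)$ groups, so that any two centers in a group subtend an angle of at most $60^\circ$ at the center of $a$. Let $\Gamma$ be the set of nodes in one group, and let $\Pi_\Gamma$ be the direct sum of its projections.

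Fix a subcell $\alpha$ of $a$. For $j\in\Gamma$, put $w_j=e^{-r_j^2/2}$, where $r_j$ is the distance between the centers of $\alpha$ and of the subcell containing $j$. The matrix $W=\operatorname{diag}(w)$ commutes with $\Pi_\Gamma$. Since $\rho\le\min(s_a,s_b)$, we have $e^{-4}\le P_{ij}/w_j^2\le e^4$ for $i\in\alpha$. With $X=\zeta_{\alpha\Gamma}W^{-1}\Pi_\Gamma$,

$$\langle\zeta_{\alpha\Gamma},M_{\alpha\Gamma}\Pi_\Gamma\rangle\le\|X\|\,\|M_{\alpha\Gamma}W\|_*.\tag{10}$$

Apply Lemma 2 on $\alpha\cup\Gamma$, with weight $\lambda$ on $\alpha$ and weights $w_j/\lambda$ on $\Gamma$. Optimizing over $\lambda>0$ gives

$$\|M_{\alpha\Gamma}W\|_*^2\lesssim\|M_{\alpha\Gamma}\|_P^2+\|M_{\alpha\alpha}\|_F\,\|WM_{\Gamma\Gamma}W\|_F.$$

Take $j\in b$ and $j'\in b'$ in $\Gamma$, and write $\rho'=\rho_{ab'}$. The angle condition gives $\rho_{bb'}^2\le\rho^2+\rho'^2-\rho\rho'$. Since $\rho,\rho'>10$,

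$$w_j^2w_{j'}^2/P_{jj'}\le e^{-\rho\rho'+4(\rho+\rho')}\le e^{-\rho}.$$

Thus $\|WM_{\Gamma\Gamma}W\|_F^2\le\sigma_a^2:=\sum_{b,b'}e^{-\rho_{ab}}\|M_{bb'}\|_P^2$, and $\sum_a\sigma_a^2\lesssim\|M\|_P^2$. Passing to diagonal blocks does not increase the nuclear norm, so $\sum_\alpha\|M_{\alpha\alpha}\|_F\le\|M_{aa}\|_*\lesssim\theta_a$. Therefore

$$\sum_{a,\Gamma,\alpha}\|M_{\alpha\Gamma}W\|_*^2\lesssim\|M\|_P^2+\sum_a\theta_a\sigma_a\lesssim\Theta^2.\tag{11}$$

It remains to bound $\|X\|$. The variables $\zeta_{ij}/w_j$ are independent and centered, with bounded variance. By (9), their fourth moments are $\lesssim e^{(\rho+1)^2}\le N_a^{0.91}$. The rank $k$ of $\Pi_\Gamma$ satisfies $k\lesssim s_a^{3d}$. So the rows $X_i$ are independent, have covariance of bounded norm, and satisfy $\mathbb E\|X_i\|^4\lesssim k^2N_a^{0.91}$. Hence

$$\mathbb E\|X\|^2\le\|\mathbb EX^\top X\|+\mathbb E\|X^\top X-\mathbb EX^\top X\|_F\lesssim|\alpha|+kN_a^{0.955}.$$

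Summing over the $s_a^d$ subcells gives $\lesssim N_a$. Thus $\sum_{a,\Gamma,\alpha}\mathbb E\|X\|^2\lesssim n$. Together with (10), (11) and Cauchy–Schwarz, this proves (6). ∎

**Theorem 4.** *For every $D\in\mathcal D_{n,d}$,*

$$\mathbb EH^2(P,\hat P)+\mathbb E\,\mathrm{KL}(P,\hat P+1/n)\le C_d\,n\log n.$$

*Moreover, for every $\epsilon\in(0,1)$, both $\mathbb EH^2(P,\hat P)$ and $\mathbb E[\ell(\hat D)-\ell(D)]$ are at most $(C/\epsilon)^{4d}n^{1+\epsilon}$.*

*Proof.* Combine Lemmas 3 and 4 with Lemma 6 for the first claim, and with Lemma 5 for the second. ∎

This yields community recovery with any number of communities, of any sizes. Define the distance between two nodes by $\delta(i,j)^2=\sum_kh^2(P_{ik},P_{jk})$.

**Corollary 1.** *Let $D\in\mathcal D_{n,d}$. Suppose that $\delta\le r$ within communities and $\delta>3r$ between communities, where $r>0$ is known. In polynomial time, one can find a partition that agrees with the communities outside a set of expected size at most $C_d\,n\log n/r^2$.*

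*Proof.* Call a node bad if its row of $\hat P$ has Hellinger error more than $r/2$. There are at most $8H^2(P,\hat P)/r^2$ bad nodes. Join two nodes if their fitted rows are within distance $2r$. Two nodes that are not bad are joined exactly when they share a community.

Repeatedly delete the nodes of an induced three-node path. Each such path contains a bad node. The remaining graph is a disjoint union of cliques, which gives the correct partition on the remaining nodes that are not bad. ∎

## 6 Overfitting Regime

Lemma 2 loses only a factor $\sqrt d$, so one might expect a risk bound polynomial in $d$. We show that no such bound holds.

The configuration has two layers. Nodes of the first layer interact with exponentially many clusters of the second, while these clusters interact very little with each other. The clusters can then move into new dimensions at little cost in likelihood. This gives nodes of the first layer exponentially many free parameters.

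**Theorem 5.** *For every $\epsilon>0$ there is $c_\epsilon>0$ with the following property. For all large $n$, there are $d\le\epsilon\log n$ and $D\in\mathcal D_{n,d}$ such that every MLE satisfies*

$$\mathbb EH^2(P,\hat P)\ge n^{1+c_\epsilon}.$$

*Proof.* *Step 1: a code.* Fix a prime power $r$ so large that, with $q=r^2$ and $\tau=1/(4\log q)$,

$$\gamma:=\frac{\log q}{r-1}+\log\frac q{q-1}\le\frac{\tau^2}4.$$

Let $\epsilon'>0$ be sufficiently small in terms of $\epsilon$ and $q$. Let $m$ be the largest number of the form $(r-1)r^k$ that is at most $\epsilon'\log n$. Then $m$ is even and $m\ge(\epsilon'/r)\log n$. Put $\delta=\lceil(\frac12+\tau)m\rceil$. Lemma 11 provides a linear code $\mathcal C\subset\mathbb F_q^m$ with minimum distance at least $\delta$ and $q^m/|\mathcal C|\le q^{\delta-1+m/(r-1)}$.

Let $\pi_\theta$ be the law of a word with independent letters, each zero with probability $1-\theta$ and otherwise uniform on the nonzero letters. By the Singleton bound, at most $q^{w-\delta+1}$ codewords are supported in a given set of $w\ge\delta$ coordinates. Summing over supports gives

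$$\frac{q^m}{|\mathcal C|}\,\pi_\theta(\mathcal C\setminus\{0\})\le e^{\gamma m}\,\mathbb P\{\mathrm{Bin}(m,\theta)\ge\delta\}.\tag{12}$$

For a word $y$, let $L(y)$ be the list of codewords at Hamming distance exactly $m/2$ from $y$. Put $\Sigma=\binom m{m/2}(q-1)^{m/2}$. For uniform $y$, the mean list size is

$$\kappa=\frac{\Sigma|\mathcal C|}{q^m}\ge\frac{e^{(\log2-1/4-\gamma)m}}{m+1}\ge e^{m/3}.$$

A word of weight $m/2$ has $\pi_{1/2}$-probability at least $1/((m+1)\Sigma)$. Also $\pi_{1/2}*\pi_{1/2}=\pi_\theta$ for some $\theta$. Counting pairs of codewords and using (12),

$$\mathbb E_y|L(y)|^2\le\kappa+(m+1)^2\Sigma^2\frac{|\mathcal C|}{q^m}\pi_\theta(\mathcal C\setminus\{0\})\le2(m+1)^2e^{\gamma m}\kappa^2.$$

Put $\Lambda=4(m+1)^2e^{\gamma m}$, and replace every list longer than $\Lambda\kappa$ by the empty list. The mean list size remains at least $\kappa/2$.

*Step 2: the configuration.* Let $N$ be the largest multiple of $q^m$ with $2N\le n$. The layer $S$ has $N/q^m$ nodes for each word. The layer $T$ has a cluster $T_z$ of $N/|\mathcal C|$ nodes for each codeword $z$. Write $y_i$ for the word of node $i$. Its latent vector has three blocks of coordinates:

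- the indicator vectors of the $m$ letters of $y_i$, multiplied by $\sqrt{\log(q-1)/2}$;
- a height, equal to $0$ on $S$ and $1$ on $T$;
- a point of the grid $\{1,\dots,K\}^m/(K\sqrt m)$, different for each node, where $K=\lceil n^{1/m}\rceil=O_\epsilon(1)$.

Place any remaining nodes at height $0$, so far apart from all other nodes that their edge probabilities are at most $n^{-2}$. The dimension is $qm+1+m\le\epsilon\log n$. Every off-diagonal entry of $D$ is at least $\eta=1/(mK^2)$. On $S\cup T$,

$$e^{-2}\le\frac{P_{ij}}{2^m\pi_{1/2}(y_i-y_j)}\le1.$$

Put $\mu=N(2/q)^m$. The sum of $P_{ij}$ over pairs that meet $S$ is at most $3N\mu$. By (12) and Hoeffding's inequality, the sum over pairs in different clusters of $T$ is at most $N\mu\,e^{(\gamma-2\tau^2)m}$.

*Step 3: a competing configuration.* The partial derivatives of $\ell$ at $D$ are the independent centered variables $\dot\ell_{ij}=(P_{ij}-A_{ij})/(1-P_{ij})$. For $i\in S$ and $z\in L(y_i)$, put $X_{iz}=\sum_{j\in T_z}\dot\ell_{ij}$. Its summands are bounded by $2$, and its variance is at least $c\mu/(m\kappa)\ge1$. Comparing second and fourth moments gives $\mathbb E|X_{iz}|\ge c\sqrt{\mu/(m\kappa)}$.

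Put $a=e^{-\tau^2m/2}$. Replace the height coordinate by a vector in $\mathbb R^{\mathcal C}$. Nodes of $T_z$ receive the basis vector $e_z$, and a node $i\in S$ receives

$$u_i=-\frac a{\sqrt\kappa}\sum_{z\in L(y_i)}\operatorname{sign}(X_{iz})\,e_z,$$

where $\operatorname{sign}(0)=1$. The remaining nodes receive zero. Note that $\|u_i\|^2$ is deterministic and at most $\Lambda a^2=o(1)$.

Let $D+E\in\mathcal D_n$ be the new matrix of squared distances. Its changes within and between the layers are

$$E_{ij}=\begin{cases}\|u_i-u_j\|^2,&i,j\in S,\\ \|u_i\|^2-2\langle u_i,e_z\rangle,&i\in S,\ j\in T_z,\\ 2\cdot\mathbf 1\{z\ne z'\},&i\in T_z,\ j\in T_{z'}.\end{cases}$$

For large $n$, all entries satisfy $|E_{ij}|\le2$ and $E_{ij}\ge-D_{ij}/2$. In $\sum\dot\ell_{ij}E_{ij}$, only the terms $-2\langle u_i,e_z\rangle$ depend on the variables that they multiply. Therefore

$$\mathbb E\sum_{i<j}\dot\ell_{ij}E_{ij}=\frac{2a}{\sqrt\kappa}\sum_{i\in S}\sum_{z\in L(y_i)}\mathbb E|X_{iz}|\ge G:=caN\sqrt{\mu/m}.\tag{13}$$

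By Step 2,

$$\sum_{i<j}P_{ij}E_{ij}^2\le CN\mu\big(\Lambda^2a^4+a^2/\kappa+e^{\gamma m}a^4\big)\le J:=C\Lambda^2a^4N\mu.\tag{14}$$

For $\epsilon'$ small enough, $n^{1.4}\le G\le n^{1.5}$ and $J\ge n^{1.9}$. Theorem 4 then also gives $\mathbb E[\ell(\hat D)-\ell(D)]\le n^{1.2}$.

*Step 4: comparison with the MLE.* For $0<s\le\eta/8$, put $\bar D=(1-s)\hat D+sD$. Then $\bar D+sE=(1-s)\hat D+s(D+E)$ lies in $\mathcal D_n$.

Fix a pair, and write $v=sE_{ij}$, $h=h(P_{ij},\hat P_{ij})$ and $\bar P_{ij}=e^{-\bar D_{ij}}$. Since $\bar P_{ij}$ lies between $P_{ij}$ and $\hat P_{ij}$, we have $h(P_{ij},\bar P_{ij})\le h$. We claim that the summand $\ell_{ij}$ of (1) satisfies

$$\ell_{ij}(\bar D_{ij}+v)-\ell_{ij}(\bar D_{ij})\ge v\,\dot\ell_{ij}-C\eta^{-2}(h^2+P_{ij}v^2).\tag{15}$$

If $\bar D_{ij}\ge\eta/2$, then $|v|\le\eta/4$ and Taylor's theorem bound the error by

$$C\eta^{-2}\big(|\bar P_{ij}-P_{ij}|\,|v|+\bar P_{ij}v^2\big).$$

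The claim follows from $|\bar P_{ij}-P_{ij}|\le h(2\sqrt{P_{ij}}+h)$. If $\bar D_{ij}<\eta/2$, then $h^2\ge c\eta$ and $|v\dot\ell_{ij}|\le1$. Also $v\ge-sD_{ij}/2\ge-\bar D_{ij}/2$, so the left side of (15) is at least $-1$. The claim follows again.

Concavity gives $\ell(\bar D)\ge\ell(\hat D)-s(\ell(\hat D)-\ell(D))$, and optimality gives $\ell(\bar D+sE)\le\ell(\hat D)+1$. Sum (15), take expectations, and use (13) and (14). For an absolute constant $c_1\in(0,1)$,

$$\mathbb EH^2(P,\hat P)\ge c_1\eta^2(sG/2-1)-s^2J.$$

Choose $s=c_1\eta^2G/(4J)$, which is at most $\eta/8$ for large $n$. Then

$$\mathbb EH^2(P,\hat P)\ge\frac{c\,\eta^4G^2}{J}-1\ge\frac{c\,\eta^4N\,e^{\tau^2m/2}}{m(m+1)^4}-1.$$

Since $m\ge(\epsilon'/r)\log n$ and $1/\eta=O_\epsilon(\log n)$, this is at least $n^{1+c_\epsilon}$. ∎

Theorems 1(a), 4 and 5 together locate the threshold.

**Corollary 2.** *For any sequence $d=d_n\ge1$ and any choice of MLE,*

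$$\sup_{D\in\mathcal D_{n,d}}\mathbb EH^2(P,\hat P)=n^{1+o(1)}\quad\text{if and only if}\quad d=o(\log n).$$

## 7 Discussion

Fixing the latent dimension makes the LSM hard to fit even approximately. Leaving it free gives a convex program whose risk is within $n^{o(1)}$ of the minimax risk as long as the true dimension is sublogarithmic.

Several questions remain open. We do not know whether another polynomial-time estimator has risk $n\cdot\mathrm{poly}(d,\log n)$ for all configurations. In fixed dimension our bounds match for the KL loss, but leave a factor $\log n$ for the Hellinger loss. A sparsity factor in front of the link is covered by Theorem 3 but not by Theorem 4. Finally, our bounds are summed over nodes, so Corollary 1 gives almost exact recovery when $r^2\gg\log n$. Exact recovery at this separation would need control of every row of $\hat P$.

## 8 Appendix

We state the published results used above.

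**Lemma 7** (Contraction; Meir and Zhang [2003, Theorem 7]). *Let $\xi_k$ be finitely many independent, symmetric, bounded random variables. Let $m_k$ and $G$ be bounded real functions on a set, and let $f_k$ be $L_k$-Lipschitz. Then*

$$\mathbb E\sup_z\Big[\sum_k\xi_kf_k(m_k(z))-G(z)\Big]\le\mathbb E\sup_z\Big[\sum_k\xi_kL_km_k(z)-G(z)\Big].$$

The cited result concerns random signs. This form follows by conditioning on the $|\xi_k|$.

**Lemma 8** (Bandeira and van Handel [2016, Corollary 3.12]). *Let $X$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, symmetrically distributed and bounded by $b$. Let $\sigma^2=\max_i\sum_j\mathbb EX_{ij}^2$. Then $\mathbb P\{\|X\|\ge C\sigma+t\}\le Ne^{-ct^2/b^2}$ for $t\ge0$. In particular,*

$$\mathbb E\|X\|^2\le C(\sigma^2+b^2\log(2N)).$$

We apply this to rectangular matrices through their symmetric dilation.

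**Lemma 9** (Grothendieck's inequality with Gittens and Tropp [2009]). *Let $X$ be a symmetric $n\times n$ matrix with zero diagonal and independent centered entries above the diagonal. With the supremum taken over correlation matrices $G$,*

$$\mathbb E\sup_G|\langle X,G\rangle|\le C\Big(n\sum_{i,j}\mathbb EX_{ij}^2\Big)^{1/2}.$$

Grothendieck's inequality bounds the supremum by a constant times the $\infty\to1$ norm of the upper triangle of $X$. Gittens and Tropp bound the mean of that norm by a constant times the expected sum of the Euclidean norms of the rows and columns.

**Lemma 10** (Fano's inequality; see Duchi and Wainwright [2013]). *Let $\omega$ be uniform on a finite metric space in which every ball of radius $r$ has probability at most $\beta<1$. An estimate based on an observation $A$ lies within distance $r$ of $\omega$ with probability at most $(I(\omega;A)+\log2)/\log(1/\beta)$.*

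**Lemma 11** (Algebraic geometry codes; Tsfasman et al. [1982], Garcia and Stichtenoth [1996]). *Let $r$ be a prime power, $k\ge1$ and $m=(r-1)r^k$. For every integer $1\le\delta\le m$, there is a linear code of length $m$ over $\mathbb F_{r^2}$ with minimum distance at least $\delta$ and dimension at least $m-\delta+1-m/(r-1)$.*

This is Goppa's construction on the $k$-th curve of the Garcia–Stichtenoth tower, which has genus at most $r^k$ and more than $m$ rational points.
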